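# With Enough Contexts, the Regret of KL- and χ²-Robust Multi-Objective Bayesian Optimization Peaks at Matérn Smoothness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust multi-objective Bayesian optimization draws random weights in each round and maximizes the worst-case weighted sum of $K$ objectives over a $d$-dimensional cube. Its known regret bound has the same order as the bound for one objective, which leaves open what additional objectives really cost. We answer this for Matérn priors of smoothness $\nu$, uniform weights, and KL or $\chi^2$ uncertainty sets of constant radius on a finite, sufficiently large context set. The non-robust problem is included. With $m=\min\{K-1,d\}$, the optimal regret is $T^{(1+z)/(2+z)+o(1)}$, where $z=0$ for $\nu\le1$, $z=m(1-1/\nu)$ for $1<\nu\le2$, and, provided $K\le d$, $z=m/(2\nu-2)$ for $\nu>2$. The upper bounds hold with probability tending to one. The lower bounds hold for every algorithm with probability bounded away from zero. Thus additional objectives are free in the exponent for rough priors, and for $K\ge2$ the problem becomes harder as smoothness rises from one to two. The reason is that linear scalarization reaches only a fractal set of designs, whose dimension we determine.

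## 1 Introduction

Bayesian Optimization (BO) is often used when several expensive objectives depend on a random context whose distribution may change after training. The paper *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives*, cited below as [S], treats this problem with a $\varphi$-divergence uncertainty set shared by all objectives. Its algorithm, DRMOBO, combines random linear scalarization with upper confidence bounds. It has regret $\tilde O(\sqrt{T\gamma_T})$ at a constant radius, where $\gamma_T$ is the maximum information gain.

For a Matérn prior and finitely many contexts, this bound is $\tilde O(T^{(\nu+d)/(2\nu+d)})$ (Vakili et al., 2021). It suggests that the input dimension governs the rate, that the number of objectives does not, and that smoothness always helps. We show that all three suggestions can fail.

Our results concern Matérn priors (Assumption 1). Unless stated otherwise, the uncertainty set is either a single distribution or a smooth, strongly convex divergence ball whose members all charge enough contexts (Assumption 2). Our contributions are as follows:

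- We determine the optimal regret exponent for all $K$ and $d$ when $\nu\le2$, and for $K\le d$ when $\nu>2$. For $K\le d$ it does not depend on $d$. For $K\ge2$ it is largest at $\nu=2$.
- We show that DRMOBO attains this exponent when $\nu\le2$. For $\nu>2$ and $K\le d$, we attain it by sampling pairs of plausible maximizers.
- We quantify the incompleteness of linear scalarization noted in [S]. For $1<\nu<2$, the scalarized maximizers almost surely have dimension at most $m(\nu-1)$. With positive probability this is their exact dimension, while the robust efficient set has dimension at least $m$.

For TV and CVaR sets, our upper and lower bounds do not match in general. We also do not determine the exponent when $\nu>2$ and $K>d$.

### 1.1 Related Work

Information gain bounds go back to Srinivas et al. (2010). They were extended to distributional robustness by Kirschner et al. (2020), and to random scalarization by Paria et al. (2020) and Chowdhury & Gopalan (2021). Lower bounds of this order concern the worst function in an RKHS ball (Scarlett et al., 2017; Ma & Scarlett, 2026), and do not apply to a draw from the prior. Guan & Xu (2026) compare one and several objectives for Pareto regret with finitely many arms.

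Sharper bounds under the prior are known for one objective. Scarlett (2018) obtains order $\sqrt T$, up to logarithms, for smooth priors in one dimension, and Wang et al. (2022) do so for Brownian motion. Iwazaki (2025) proves $\tilde O(\sqrt T)$ regret for GP-UCB when $2\nu+d\le\nu^2$. We know of no published matching bounds under a Gaussian process prior for several objectives. Table 1 illustrates the improvement.

| Smoothness $\nu$ | 1/2 | 1 | 3/2 | 2 | 5/2 |
|---|---|---|---|---|---|
| Exponent of $\sqrt{T\gamma_T}$ | 11/12 | 6/7 | 13/16 | 7/9 | 3/4 |
| **Optimal exponent (this paper)** | **1/2** | **1/2** | **4/7** | **3/5** | **4/7** |

Table 1: Regret exponents for $K=2$ and $d=5$ under Assumptions 1 and 2.

Our dimension formula has one-dimensional precedents in probability. The extreme points of the convex hull of planar Brownian motion have dimension zero (Evans, 1985). Integrated Brownian motion touches its convex minorant on a set of dimension $1/2$ (Sinai, 1992). The fractional analogue was conjectured by She et al. (1992), with the lower bound due to Handa (1993) and the upper bound to Molchan (2017). Cameron–Martin shifts are a standard tool in that literature.

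We also borrow several other ideas:

- counting near-optimal cells (Kleinberg et al., 2008; Grill et al., 2018);
- localizing the information gain (Janz et al., 2020; Iwazaki, 2025);
- tilting a Gaussian process to separate maximizers (Kim & Pollard, 1990);
- choosing the most uncertain plausible pair (Saha, 2021);
- proving lower bounds by translation (Scarlett, 2018) and by charging gradient information to regret (Shamir, 2013).

## 2 Preliminaries

### 2.1 Gaussian Process

Let $\mathcal X=[0,1]^d$ and $\mathcal C=\{1,\dots,n\}$, and let $P$ be a known distribution on $\mathcal C$ with full support. The objectives $f=(f_1,\dots,f_K)$ are independent centered Gaussian processes on $\mathbb R^d\times\mathcal C$, with known kernels and variance at most one.

In round $t$, the learner receives a weight $s_t$ that is uniform on $\Lambda=\{s\ge0:\sum_is_i=1\}$ and chooses $x_t\in\mathcal X$. It then observes a context $c_t\sim P$ and each $f_i(x_t,c_t)$ with $\mathcal N(0,\sigma_f^2)$ noise, where $\sigma_f>0$. Weights, contexts, noises and $f$ are mutually independent. We write $\mu_t^i$ and $\sigma_t^i$ for the posterior mean and standard deviation of $f_i$.

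### 2.2 Distributionally Robust Optimization

For a constant radius $\varepsilon$, the uncertainty set is
$$\mathcal U=\{Q:D_\varphi(Q)\le\varepsilon\},\qquad D_\varphi(Q)=\sum_cP(c)\,\varphi\big(Q(c)/P(c)\big).$$
Define
$$\rho(v)=\min_{Q\in\mathcal U}\langle Q,v\rangle,\qquad v_s(x)=\big(s^\top f(x,c)\big)_{c\in\mathcal C},\qquad V_s(x)=\rho(v_s(x)).$$
The function $\rho$ is concave, monotone and 1-Lipschitz in the maximum norm.

For a scalar function $u$, let $f+u$ denote the result of adding $u(x)$ to every objective in every context. Since $s$ and $Q$ both sum to one,
$$V_s(x;f+u)=V_s(x;f)+u(x).\tag{1}$$

**Definition 1** (Ehrgott et al., 2014). *Let $f_{\mathcal U}(x)=\{\mathbb E_{c\sim Q}f(x,c):Q\in\mathcal U\}$. A design $\bar x$ is robust efficient if no $x$ satisfies $f_{\mathcal U}(x)\subseteq f_{\mathcal U}(\bar x)+([0,\infty)^K\setminus\{0\})$.*

The near-optimal designs for one weight, and for some weight, are
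$$\mathcal X_s(\Delta)=\{x\in\mathcal X:V_s(x)\ge\max_{\mathcal X}V_s-\Delta\},\qquad \mathcal X(\Delta)=\bigcup_{s\in\Lambda}\mathcal X_s(\Delta).$$
Thus $\mathcal X(0)$ is everything that linear scalarization can return. An *$h$-cube* is a dyadic subcube of $\mathcal X$ of side $h$. Let $N(\Delta,h)$ be the number of $h$-cubes that meet $\mathcal X(\Delta)$.

## 3 Distributionally Robust Multi-Objective Bayesian Optimization

The first algorithm is that of [S], written in primal form.

---
**Algorithm 1** DRMOBO [S]

In round $t$, choose $x_t\in\mathcal X$ to maximize
$$\rho\Big(\big(\textstyle\sum_is_{t,i}[\mu^i_{t-1}(x,c)+\beta_t^{1/2}\sigma^i_{t-1}(x,c)]\big)_{c\in\mathcal C}\Big).$$

---

We take $\beta_t=B\log t+O(1)$ with $B\ge4+4d/\min\{\nu,1\}$. For $\nu\ge1$, the schedule in [S] has this form.

The second algorithm measures uncertainty about differences between designs. It knows the horizon $T$ and uses the grid $G=\{0,1/T,\dots,1\}^d$. Let $x_t^*$ be the first maximizer of $V_{s_t}$ in a fixed ordering of $G$. Write $\mathrm{sd}_t$ for the posterior standard deviation at the start of round $t$.

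---
**Algorithm 2** Paired DRMOBO

In round $t$:

1. Let $S_t$ contain the $x\in G$ for which $x_t^*=x$ has posterior probability at least $T^{-2}/|G|$.
2. Choose $(x_t^+,x_t^-)\in S_t^2$ to maximize
$$w_t(x,x')=\max_{i,c}\max\big\{\mathrm{sd}_t\big(f_i(x,c)-f_i(x',c)\big),\ |x-x'|\,\mathrm{sd}_t\big(f_i(x,c)\big)\big\}.$$
3. Play $x_t^+$ or $x_t^-$ according to a fair coin.

---

We use Algorithm 2 to establish the statistical rate and make no claim about its running time.

## 4 Theoretical Results

As in [S], the regret is
$$r_t=\max_{\mathcal X}V_{s_t}-V_{s_t}(x_t),\qquad R_T=\sum_{t\le T}r_t.$$
The model, including $P$ and $\varepsilon$, is fixed as $T\to\infty$.

**Assumption 1.** *Each $f_i$ is stationary in $x$. For some $\nu>0$ and $C<\infty$, its $n\times n$ spectral density satisfies $C^{-1}I\preceq(1+|\omega|^2)^{\nu+d/2}\Sigma_i(\omega)\preceq CI$.*

This holds for a Matérn-$\nu$ kernel in $x$ multiplied by a positive definite matrix on contexts. It also holds for a joint Matérn-$\nu$ kernel restricted to finitely many distinct contexts. In that case the normalized spectral matrix is continuous, positive definite, and tends to a multiple of $I$ at infinity.

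**Assumption 2.** *Either $\mathcal U=\{P\}$, or both of the following hold:*

*(i) $\varphi$ is continuous and strongly convex on $[0,1/\min_cP(c)]$, and $C^\infty$ on $(0,\infty)$;*

*(ii) the support of every $Q\in\mathcal U$ has more than $K+d/\min\{\nu,1\}$ elements.*

**Example 1.** Condition (i) holds for KL, $\chi^2$, and the Cressie–Read divergences of order in $(1,2]$. Suppose $P$ is uniform. By Jensen's inequality, every support has at least $ne^{-\varepsilon}$ elements for KL, and at least $n/(1+2\varepsilon)$ for $\varphi(a)=(a-1)^2/2$. Hence (ii) holds at any constant radius once $n$ is large. In Table 1, $n=100$ and $\varepsilon\le1$ suffice.

Put
$$m=\min\{K-1,d\},\qquad\bar\nu=\min\{\nu,2\},\qquad D=m(\bar\nu-1)_+,\qquad\theta(z)=\frac{1+z}{2+z}.$$

**Theorem 1** (Upper bounds). *Under Assumptions 1 and 2, $\Pr(R_T\le T^{\theta(z)+\eta})\to1$ for every $\eta>0$ in each of these cases:*

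*(a) Algorithm 1, any $\nu>0$, and $z=D/\nu$;*

*(b) Algorithm 2, $\nu>2$, and $z=m/(2\nu-2)$.*

*Without Assumption 2, (a) holds with $D$ replaced by $D'=\min\{d,(K-1)\bar\nu\}$.*

**Theorem 2** (Lower bound). *Suppose Assumption 1 holds and $\rho$ is $C^\infty$ near some point. If $\nu>2$, suppose also that $K\le d$. Let*
$$z^*=\begin{cases}0,&\nu\le1,\\ m(1-1/\nu),&1<\nu\le2,\\ m/(2\nu-2),&\nu>2.\end{cases}$$
*There is $\pi_0>0$ such that, for every $\eta>0$ and every algorithm,*
$$\liminf_{T\to\infty}\Pr\big(R_T\ge T^{\theta(z^*)-\eta}\big)\ge\pi_0.$$
*The algorithm may be randomized, may know $T$, and may even choose the contexts.*

The condition on $\rho$ follows from Assumption 2 (Lemma 1). It also holds for TV and CVaR, where $\rho$ is piecewise linear.

Under Assumptions 1 and 2, the two theorems therefore give the exact exponent $\theta(z^*)$ throughout the range of Theorem 2. For $K\ge2$ and any $d$, the exponent at $\nu=2$ is $(2+m)/(4+m)$. Theorem 1 gives a strictly smaller exponent at every other $\nu$. The next theorem explains this peak.

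**Theorem 3** (What linear scalarization reaches). *Let Assumptions 1 and 2 hold.*

*(a) Almost surely, for every $\eta>0$ there is $L<\infty$ such that, for all $\Delta\ge0$ and dyadic $h\le1$,*
$$N(\Delta,h)\le L\,h^{-D-\eta}\max\{1,\Delta/h^{\bar\nu}\}^{d/\bar\nu}.\tag{2}$$
*In particular, $\mathcal X(0)$ has upper box dimension at most $D$. Without Assumption 2, the same holds with $D'$.*

*(b) If $\nu>1$ and $K\ge2$, then with positive probability $\mathcal X(0)$ has Hausdorff dimension exactly $D$, while the robust efficient set has Hausdorff dimension at least $m$.*

*Proof Sketch.* Complete proofs are in Appendices A–D. Suppose $1<\nu<2$, and let $y$ be nearly optimal for a weight $s$. Subtract $|x-y|^a$ from all objectives, with $a$ slightly above $\nu$. This function has finite Cameron–Martin norm, so the subtraction changes probabilities only mildly. It also places the maximizer within $O(h)$ of $y$ for every weight within about $h^{\nu-1}$ of $s$. For one fixed weight, only $O(1)$ cubes can be that close to all its maximizers. Hence only about $h^{-(K-1)(\nu-1)}$ cubes matter. For $\nu\le1$, the same argument leaves $h^{-o(1)}$ cubes.

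Learning a cube to accuracy $\Delta=h^\nu$ takes about $\Delta^{-2}$ samples, which gives $z=D/\nu$. Conversely, when the objectives conflict, one cube serves at most about an $h^D$ fraction of the weights. No algorithm can sample all the necessary cubes heavily, and in a lightly sampled cube it cannot locate a zero of the gradient. For $\nu>2$, regret is quadratic in the gradient error, and the relevant scale becomes $\Delta=h^{2\nu-2}$. □

## 5 Conclusion

Under Matérn priors and Assumption 2, the cost of moving from one objective to several is governed by the dimension of the set of scalarized maximizers. This dimension is zero for rough priors and grows with smoothness up to $\nu=2$, fast enough to outweigh the benefit of easier regression. We have not determined the exact exponents for TV and CVaR sets, the case $\nu>2$ with $K>d$, or the subpolynomial factors.

## References

[S] *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives.* Manuscript.

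Bogachev (1998). *Gaussian Measures.* AMS.

Chowdhury & Gopalan (2021). No-regret algorithms for multi-task Bayesian optimization. AISTATS.

Ehrgott, Ide & Schöbel (2014). Minmax robustness for multi-objective optimization problems. *European J. Oper. Res.*

Evans (1985). On the Hausdorff dimension of Brownian cone points. *Math. Proc. Cambridge Philos. Soc.*

Grill, Valko & Munos (2018). Optimistic optimization of a Brownian. NeurIPS.

Guan & Xu (2026). Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096.

Handa (1993). A remark on shocks in inviscid Burgers' turbulence. In *Nonlinear Waves and Weak Turbulence.*

Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS.

Janz, Burt & González (2020). Bandit optimisation of functions in the Matérn kernel RKHS. AISTATS.

Kim & Pollard (1990). Cube root asymptotics. *Ann. Statist.*

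Kirschner, Bogunovic, Jegelka & Krause (2020). Distributionally robust Bayesian optimization. AISTATS.

Kleinberg, Slivkins & Upfal (2008). Multi-armed bandits in metric spaces. STOC.

Ma & Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Molchan (2017). The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. *J. Stat. Phys.*

Paria, Kandasamy & Póczos (2020). A flexible framework for multi-objective Bayesian optimization using random scalarizations. UAI.

Saha (2021). Optimal algorithms for stochastic contextual preference bandits. NeurIPS.

Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. ICML.

Scarlett, Bogunovic & Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.

Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. COLT.

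She, Aurell & Frisch (1992). The inviscid Burgers equation with initial data of Brownian type. *Comm. Math. Phys.*

Sinai (1992). Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.*

Srinivas, Krause, Kakade & Seeger (2010). Gaussian process optimization in the bandit setting. ICML.

Tropp (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*

Vakili, Khezeli & Picheny (2021). On information gain and regret bounds in Gaussian process bandits. AISTATS.

van der Vaart & van Zanten (2011). Information rates of nonparametric Gaussian process methods. *JMLR.*

Wang, Tan & Scarlett (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.*

## A Auxiliary Lemmas

Constants $C$ depend on the model and on auxiliary exponents. Constants $L$ may also depend on $f$ and are almost surely finite. Neither depends on $T$ or on a scale such as $h$. Constants inside $O(\eta)$ depend only on the model.

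Throughout, $\eta>0$ is small and $\alpha\in(\nu-\eta,\nu)$ is not an integer. In particular, $\alpha>1$ if $\nu>1$, and $\alpha>2$ if $\nu>2$. Let $\|u\|$ denote the Sobolev norm in $H^{\nu+d/2}(\mathbb R^d)$. By scaling, $\|u(\cdot/h)\|\le h^{-\nu}\|u\|$ for $h\le1$.

We use the following standard consequences of Assumption 1 (Bogachev, 1998; van der Vaart & van Zanten, 2011).

**(G1)** The paths are locally $C^\alpha$, and $\mathbb E\|f\|^2_{C^\alpha([-1,2]^d)}<\infty$.

**(G2)** For each integer $0\le k<\nu$, every ball in $C^k([-1,2]^d)$ around a smooth function has positive probability.

**(G3)** For scalar $u$, every measurable $A$ and every $\eta\in(0,1)$,
$$\Pr(f+u\in A)\le e^{C\|u\|^2/\eta}\Pr(f\in A)^{1-\eta}.$$
This is the Cameron–Martin formula followed by Hölder's inequality.

**(G4)** Given the history up to the choice of $x_t$, the law of $f$ is Gaussian. The shift by $u$ has Cameron–Martin norm at most $C\|u\|_t$, where
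$$\|u\|_t^2=\|u\|^2+\sum_{\tau<t}u(x_\tau)^2.$$
Hence $f=f'+\xi u$, where, given that history, $\xi$ is independent of $f'$ and Gaussian with standard deviation at least $1/(C\|u\|_t)$. The case $t=1$ is the prior.

**Lemma 1.** *Under Assumptions 1 and 2, $\rho$ is $C^\infty$ near some point. Almost surely, $\nabla\rho$ exists and is Lipschitz on a neighborhood of the compact set $\mathcal R=\{v_s(x):s\in\Lambda,x\in\mathcal X\}$. Moreover, for all $v,v'\in\mathcal R$ and $e\in\mathbb R^n$,*
$$|\rho(v+e)-\rho(v)-\rho(v'+e)+\rho(v')|\le L|e|\,|v-v'|.\tag{3}$$

*Proof.* If $\mathcal U=\{P\}$, then $\rho$ is linear. Otherwise $\varepsilon>0$, so $P$ is a Slater point and each $v$ has a multiplier $\lambda\ge0$ with
$$\rho(v)=\min_Q\{\langle Q,v\rangle+\lambda(D_\varphi(Q)-\varepsilon)\},$$
where $Q$ ranges over all distributions. Inserting a point mass gives $\lambda\ge(\rho(v)-\min_cv_c)/C$.

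Let $q,q'\in\mathcal U$ attain $\rho(v)$ and $\rho(v')$. The Lagrangian is minimized at $q$, so strong convexity gives
$$\lambda|q'-q|^2/C\le\langle q'-q,v\rangle\le\langle q'-q,v-v'\rangle.$$
Thus the minimizer is unique on the open set $\mathcal O=\{v:\rho(v)>\min_cv_c\}$. It equals $\nabla\rho$ there and is Lipschitz on compact subsets of $\mathcal O$.

Let $\ell$ be the smallest support size in $\mathcal U$. If $v\notin\mathcal O$, then $\ell$ coordinates of $v$ are equal. For any $\ell$ fixed contexts, the $\ell-1$ successive differences of $v_s(x)$ have a joint density bounded uniformly in $(s,x)$.

Cover $\Lambda$ at scale $\delta$ and $\mathcal X$ at scale $\delta^{1/\min\{\alpha,1\}}$. If $\|f\|_{C^\alpha}\le H$, a tie forces these differences to be at most $CH\delta$ at some net point. This has probability at most
$$C(H\delta)^{\ell-1}\delta^{-(K-1)-d/\min\{\alpha,1\}}.$$
By Assumption 2(ii), the bound tends to zero with $\delta$ when $\alpha$ is close to $\nu$. Letting $H\to\infty$ shows that $\mathcal R\subset\mathcal O$ almost surely.

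Some closed $\tau$-neighborhood of $\mathcal R$ therefore lies in $\mathcal O$. For $|e|\le\tau$, (3) follows by integrating $\nabla\rho$ along $e$. For $|e|>\tau$, its left side is at most $2|v-v'|\le(2/\tau)|e||v-v'|$.

Finally, point masses lie outside $\mathcal U$. The segment from $P$ to a point mass therefore contains a strictly positive $q$ with $D_\varphi(q)=\varepsilon$. At $w=-\nabla D_\varphi(q)$, this $q$ solves the Lagrange equations with $\lambda=1$. Their Jacobian is nonsingular, because $\nabla^2D_\varphi(q)\succ0$ and $\nabla D_\varphi(q)$ is not a constant vector. The implicit function theorem shows that $\rho$ is $C^\infty$ near $w$. □

**Lemma 2.** *There is $\kappa_0>0$, depending only on $\sigma_f$, with the following property. Let $Z_1,\dots,Z_N$ be centered and jointly Gaussian with variances at most 4. Suppose each lies within $L^2$-distance $\kappa_0\lambda$ of a fixed $k$-dimensional subspace. Suppose also that each $Z_j$ has standard deviation above $\lambda$ given observations of $Z_1,\dots,Z_{j-1}$ with independent $\mathcal N(0,\sigma_f^2)$ noise. Then $N\le Ck\lambda^{-2}\log(1+N)$.*

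*Proof.* Orthogonal projection splits the covariance matrix as $A+A'$. Both parts are positive semidefinite, with $\operatorname{rank}A\le k$ and $\operatorname{tr}A'\le N\kappa_0^2\lambda^2$. The chain rule for determinants gives
$$N\log\Big(1+\frac{\lambda^2}{\sigma_f^2}\Big)\le\log\det\Big(I+\frac{A+A'}{\sigma_f^2}\Big)\le k\log\Big(1+\frac{4N}{\sigma_f^2}\Big)+\frac{N\kappa_0^2\lambda^2}{\sigma_f^2}.$$
Since $\lambda\le2$, the left side is at least $N\lambda^2/C$. For small $\kappa_0$, it absorbs the last term. □

Posterior variances depend only on the sampled locations, so Lemma 2 applies pathwise. We use it with the span of the Taylor coefficients of $f_i(\cdot,c)$, up to order $\lfloor\alpha\rfloor$, at the center of an $h$-cube. By (G1), for $x,x'$ within $Ch$ of that center, the $L^2$-distances to this span satisfy
$$\operatorname{dist}\big(f_i(x,c)\big)\le Ch^\alpha,\qquad\operatorname{dist}\big(f_i(x,c)-f_i(x',c)\big)\le C|x-x'|h^{\alpha-1}.\tag{4}$$
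The second bound requires $\alpha>1$.

**Lemma 3.** *Let $0\preceq X_t\preceq I$ be adapted $k\times k$ matrices with conditional means $M_t$. For any $b>0$, with probability at least $1-ke^{-b}$,*
$$\sum_{\tau\le t}M_\tau\preceq2\sum_{\tau\le t}X_\tau+2bI\quad\text{for all }t.$$

*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ for fixed symmetric $H$ and random symmetric $Y$ (Tropp, 2011). Since $e^{-X_t}\preceq I-X_t/2$, we have $\log\mathbb E_{t-1}e^{-X_t}\preceq-M_t/2$. Thus $\operatorname{tr}\exp\sum_{\tau\le t}(M_\tau/2-X_\tau)$ is a nonnegative supermartingale starting at $k$. Apply the maximal inequality. □

## B The Near-Optimal Set

If $\nu<2$, fix $a\in(\nu,\min\{2,\nu+\eta\})$. If $\nu\ge2$, let $a=2$. Say that a function $W$ *touches* an $h$-cube $J$ if some $y\in J$ satisfies
$$W(x)\le W(y)+\tfrac14|x-y|^a+h^a\quad\text{for all }x\in\mathcal X.\tag{5}$$
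The next two lemmas need only Assumption 1.

**Lemma 4.** *For every $\eta'>0$, the expected number of $h$-cubes touched by $W=V_s-\langle b,\cdot\rangle$ is at most $Ch^{-\eta'}$, uniformly over deterministic $s\in\Lambda$ and $b\in\mathbb R^d$.*

*Proof.* Let $\psi(x)$ be $|x|^a$ times a smooth cutoff equal to one for $|x|\le\sqrt d$. Then $\|\psi\|<\infty$. This is clear for $a=2$. For $a>\nu$, split $\psi$ smoothly into dyadic annuli. The piece at radius $2^{-j}$ has norm at most $C2^{-j(a-\nu)}$, which is summable.

Let $y_J$ be the center of $J$, and put $\psi_J=\psi(\cdot-y_J)$. Suppose (5) holds and $x$ maximizes $W-\psi_J$. Comparing $x$ with $y$ gives
$$|x-y_J|^a\le|y-y_J|^a+\tfrac14|x-y|^a+h^a\le\tfrac12|x-y_J|^a+Ch^a,$$
where we used $a\le2$. Hence $|x-y_J|\le C_1h$ for a constant $C_1$.

Let $A_J$ be the set of $f$ for which all maximizers of $W$ lie within $C_1h$ of $y_J$. By (1), touching $J$ implies $f-\psi_J\in A_J$. Each $f$ belongs to at most $C$ of the sets $A_J$, so $\sum_J\Pr(f\in A_J)\le C$. We may assume $\eta'<1$. Then (G3) and Hölder's inequality give
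$$\sum_J\Pr(W\text{ touches }J)\le C\sum_J\Pr(f\in A_J)^{1-\eta'/d}\le C(h^{-d})^{\eta'/d}.\qquad\square$$

**Lemma 5.** *For fixed $s$ and $\Delta,\delta>0$, we have $\Pr(\operatorname{diam}\mathcal X_s(\Delta)\ge\delta)\le C\Delta/\delta^2$.*

*Proof.* By a union bound, it suffices to treat two $\Delta$-optimal points whose $j$th coordinates differ by at least $\delta'=\delta/\sqrt d$. Apply (G4) to a smooth $u$ equal to $x_j$ on $\mathcal X$. By (1), $V_s(x)=W(x)+\xi x_j$, where $\xi$ is independent of $W$ and has bounded density.

Given $W$, the function $M(\xi)=\max_x\{W(x)+\xi x_j\}$ is convex with slopes in $[0,1]$. Its second difference $M(\xi+\lambda)+M(\xi-\lambda)-2M(\xi)$ is therefore nonnegative, with integral at most $\lambda^2$.

If the two points exist, this second difference is at least $\lambda\delta'-2\Delta$. Taking $\lambda=4\Delta/\delta'$ shows that such $\xi$ have Lebesgue measure at most $8\Delta/\delta'^2$. □

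### B.1 Proof of Theorem 3(a)

For each $h$ we construct a deterministic family of at most $Ch^{-D-O(\eta)}$ pairs $(s',b)$ with the following property. Almost surely, for all small $h$, each $s\in\Lambda$ and $y\in\mathcal X$ have a pair for which $F=V_{s'}-V_s$ satisfies
$$|F(x)-F(y)-\langle b,x-y\rangle|\le\tfrac14\max\{h,|x-y|\}^a\quad\text{for all }x\in\mathcal X.\tag{6}$$
Write $r=|x-y|$, $\vartheta=|s-s'|$ and $\alpha_1=\min\{\alpha,1\}$.

**Case 1: $\nu\le1$ or $K-1\le d$.** By Lemma 1,
$$F(x)=\int_0^1\big\langle\nabla\rho(v_{s+\tau(s'-s)}(x)),\,v_{s'-s}(x)\big\rangle\,d\tau.$$
Hence $|F(x)-F(y)|\le L\vartheta r^{\alpha_1}$. Take $b=0$, and take $s'$ from a net of $\Lambda$ with mesh $h^{a-\alpha_1+\eta}$. The left side of (6) is then at most $Lh^\eta\max\{h,r\}^a$, which suffices for small $h$. The net has $Ch^{-(K-1)(a-\alpha_1+\eta)}\le Ch^{-D-O(\eta)}$ points.

**Case 2: $1<\nu<2$ and $K-1>d$.** The map $q_s(x)=\nabla\rho(v_s(x))$ is Lipschitz in $(s,x)$, and
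$$\nabla F=(\partial_xv_{s'-s})^\top q_{s'}+(\partial_xv_s)^\top(q_{s'}-q_s).$$
It follows that
$$|\nabla F|\le L\vartheta,\qquad|\nabla F(x)-\nabla F(y)|\le L\big(\vartheta r^{\alpha-1}+\min\{\vartheta,r\}\big).$$
Since $\min\{\vartheta,r\}\le\vartheta^{2-a}r^{a-1}$,
$$|F(x)-F(y)-\langle\nabla F(y),x-y\rangle|\le L(\vartheta r^\alpha+\vartheta^{2-a}r^a).$$
Take $s'$ from a net with mesh $h^{a-\alpha+\eta}$. For small $h$, the right side is at most $\frac18\max\{h,r\}^a$, and $|\nabla F(y)|\le1$. Take $b$ nearest to $\nabla F(y)$ in a net of the unit ball with mesh $h^{a-1}/8$. This proves (6) with $Ch^{-d(\nu-1)-O(\eta)}$ pairs.

In the remaining case, $\nu\ge2$ and $K-1>d$. Then $D=d$ and (2) is trivial.

Without Assumption 2, we still have $|F|\le L\vartheta$. A net of mesh $h^{a+\eta}$ with $b=0$ then proves (6) with $Ch^{-(K-1)\bar\nu-O(\eta)}$ pairs. Together with the trivial bound $N(\Delta,h)\le h^{-d}$, this gives $D'$ in place of $D$ below.

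**Counting cubes.** If $y\in\mathcal X_s(h^a/2)$, then (6) implies (5) for $W=V_{s'}-\langle b,\cdot\rangle$. So every cube meeting $\mathcal X(h^a/2)$ is touched by a member of the family. Lemma 4, Markov's inequality and Borel–Cantelli give, almost surely,
$$N(h^a/2,h)\le Lh^{-D-O(\eta)}\quad\text{for all dyadic }h\le1.$$

For general $\Delta$, apply this at the smallest dyadic $h'\in[h,1]$ with $h'^a\ge2\Delta$. If there is none, use the single cube of side $h'=1$. Subdividing into $h$-cubes costs a factor
$$(h'/h)^d\le C\max\{1,\Delta^{1/a}/h\}^d\le Ch^{-O(\eta)}\max\{1,\Delta/h^{\bar\nu}\}^{d/\bar\nu}.$$
Letting $\eta\to0$ along a sequence proves (2). □

## C Proof of Theorem 1

Write $A\lesssim A'$ for $A\le LT^{O(\eta)}A'$. All scales below are polynomial in $T$, so replacing $\alpha$ by $\nu$ in an exponent costs only such a factor. It suffices to prove $R_T\lesssim T^{\theta(z)}$ with probability tending to one.

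### C.1 Part (a)

In round $t$, consider a grid of mesh $t^{-2/\min\{\nu,1\}}$. The probability that $|f_i-\mu^i_{t-1}|>\beta_t^{1/2}\sigma^i_{t-1}$ for some $i$ and $c$, at $x_t$ or at a grid point, is at most $Ct^{-2}$. By (G1), the discretization error is eventually at most $1/t$. Borel–Cantelli, monotonicity of $\rho$ and the choice of $x_t$ give, almost surely for all large $t$,
$$r_t\le2\beta_t^{1/2}\sigma_t^*+1/t,\qquad\sigma_t^*=\max_{i,c}\sigma^i_{t-1}(x_t,c).\tag{7}$$
The finitely many exceptional rounds contribute an almost surely finite amount that does not grow with $T$.

Let $\Delta_0=T^{-1/(2+z)}$ and fix a dyadic $\Delta\in[\Delta_0,T^\eta]$. Put $\lambda=\Delta T^{-\eta}$. Choose the largest dyadic $h\le1$ for which the first bound in (4) is at most $\kappa_0\lambda$.

For each $h$-cube $J$, apply Lemma 2 to each pair $(i,c)$. It shows that at most $C\lambda^{-2}\log T$ rounds satisfy
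$$x_t\in J\quad\text{and}\quad\max_i\sigma^i_{t-1}(x_t,c_t)>\lambda.$$
If $x_t\in J$ and $\sigma_t^*>\lambda$, this event has conditional probability at least $\min_cP(c)$. Apply Lemma 3 with $k=1$ and $b=C\log T$, and take a union bound over $J$ and $\Delta$. With probability tending to one, each cube has at most $C\lambda^{-2}\log T$ rounds with $\sigma_t^*>\lambda$.

Now consider the rounds satisfying (7) with $\Delta<r_t\le2\Delta$. Those with $t<2/\Delta$ contribute at most 4. For large $T$, the others have $\sigma_t^*>\lambda$ and $x_t\in\mathcal X(2\Delta)$. By (2), they occupy $\lesssim\Delta^{-D/\nu}=\Delta^{-z}$ cubes. Their total regret is therefore $\lesssim\Delta^{-1-z}$.

Since $r_t\le L$, these scales cover all $r_t>2\Delta_0$ for large $T$. Summing gives
$$R_T\lesssim T\Delta_0+\Delta_0^{-1-z}=2T^{\theta(z)}.$$
Assumption 2 was used only through (2), so the statement with $D'$ follows too. □

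### C.2 Part (b)

Here $\nu>2$, $D=m$ and $z=m/(2\nu-2)$. Write $w_t=w_t(x_t^+,x_t^-)$.

**Step 1: the width controls regret.** Consider all values $f_i(x,c)$ and differences $f_i(x,c)-f_i(x',c)$ with $x,x'\in G$. Let $\mathcal B_t$ be the set of functions for which each of these is within $\sqrt{C\log T}$ posterior standard deviations of its posterior mean. For large $C$, its complement has posterior probability below $T^{-2}/|G|$.

Hence each $x\in S_t$ is the grid maximizer for some $g\in\mathcal B_t$. Also, with probability at least $1-2/T$, we have $f\in\mathcal B_t$ and $x_t^*\in S_t$ for all $t\le T$.

Fix such $x$ and $g$. Put $v=v_{s_t}(x_t^*)$ and $v'=v_{s_t}(x)$, and let $v+e$ and $v'+e'$ be the corresponding vectors for $g$. Since $\rho(v+e)\le\rho(v'+e')$, (3) gives
$$\rho(v)-\rho(v')\le|e-e'|+L|e|\,|x_t^*-x|\le L\sqrt{\log T}\,w_t.$$
The grid loses at most $L/T$. Thus
$$S_t\subseteq\mathcal X_{s_t}\big(L\sqrt{\log T}\,w_t+L/T\big).\tag{8}$$

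**Step 2: one sample is nearly as informative as the pair.** Fix $i$. On $G\times\mathcal C$, write $f_i(x,c)=\langle\xi,\phi(x,c)\rangle$, where $\xi$ is standard Gaussian in dimension $n|G|$ and $|\phi|\le1$. The posterior precision is $I+\sigma_f^{-2}\sum_{\tau<t}X_\tau$, with $X_\tau=\phi(x_\tau,c_\tau)\phi(x_\tau,c_\tau)^\top$.

Given the chosen pair, the mean of $X_\tau$ dominates $\phi'\phi'^\top/C$ whenever $\phi'$ is one of
$$\phi(x_\tau^+,c),\qquad\phi(x_\tau^-,c),\qquad\phi(x_\tau^+,c)-\phi(x_\tau^-,c),$$
for any $c$. By Lemma 3, with probability at least $1-1/T$,
$$I+\sigma_f^{-2}\sum_{\tau<t}X_\tau\succeq\frac1{C\log T}\Big(I+\sigma_f^{-2}\sum_{\tau<t}\phi'_\tau\phi_\tau'^\top\Big)$$
simultaneously for all $i$, all $t$, and all such choices of $\phi'_\tau$.

We may therefore apply Lemma 2 to these values and differences as if they had been observed. The only cost is that standard deviation thresholds are divided by $\sqrt{C\log T}$.

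**Step 3: counting rounds.** By (8), rounds with $w_t\le2/T$ contribute $\lesssim1$. Divide the others into $O(\log^2T)$ classes according to
$$\Delta<w_t\le2\Delta,\qquad\delta/2<\max\{|x_t^+-x_t^-|,\sqrt\Delta\}\le\delta,$$
where $\Delta\in[1/T,C]$ is dyadic and $\delta\in\{\sqrt\Delta,2\sqrt\Delta,4\sqrt\Delta,\dots\}$. Fix a class with $N$ rounds, and put $\gamma=\Delta/\delta\le\sqrt\Delta$. By (8), both points of each pair lie in $\mathcal X_{s_t}(\Delta T^\eta)$ for large $T$. We claim that
$$N\lesssim\min\{T\Delta/\delta^2,\ \Delta^{-2}\gamma^{-2z}\}.\tag{9}$$

The first bound is trivial when $\delta=\sqrt\Delta$. Otherwise $\mathcal X_{s_t}(\Delta T^\eta)$ has diameter above $\delta/2$. Lemma 5 and Markov's inequality give the bound with failure probability $T^{-\eta}$, which permits a union bound over classes.

For the second bound, put $h_0=\Delta^{1/\alpha}T^{-\eta}$. Since $\alpha>2$, (2) gives $N(\Delta T^\eta,h)\lesssim h^{-m}$ whenever $h\ge h_0/C$.

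*Suppose $\delta\le h_0$.* Take dyadic $h\asymp\gamma^{1/(\alpha-1)}T^{-\eta}$. Then $h\ge h_0/C\ge\delta/C$. In each round, either a difference has standard deviation above $\Delta$, or a value at $x_t^+$ has standard deviation above $\gamma\ge\Delta$. For the cube containing $x_t^+$, the corresponding distances in (4) are at most $C\Delta T^{-\eta}$ and $C\gamma T^{-\eta}$. By Step 2 and Lemma 2, each cube accounts for $\lesssim\Delta^{-2}$ rounds. There are $\lesssim\gamma^{-m/(\nu-1)}=\gamma^{-2z}$ cubes.

*Suppose $\delta>h_0$.* A value at one of the two points has standard deviation above $\Delta/C$. Charge the round to the $h$-cube containing that point, with $h\asymp h_0$. The distance in (4) is at most $C\Delta T^{-\eta}$, so each cube again accounts for $\lesssim\Delta^{-2}$ rounds. There are $\lesssim\Delta^{-m/\alpha}\lesssim\gamma^{-2z}$ cubes, because $\gamma<\Delta^{1-1/\alpha}T^\eta$.

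This proves (9). Since $\Delta\ge\gamma^2$, the regret of the class is
$$\lesssim N\Delta\lesssim\min\{T\gamma^2,\ (\gamma^2)^{-1-z}\}\le T^{\theta(z)}.$$
Summing over classes completes the proof. □

## D Lower Bounds

### D.1 An Event on Which the Objectives Conflict

Let $\rho$ be $C^\infty$ near $w$. Put $p_1=(\frac12,\dots,\frac12)$. For $i\le m$, let $p_{i+1}$ be $p_1$ with its $i$th coordinate increased by $1/6$. Let any remaining $p_i$ equal $p_1$, and write $p(s)=\sum_is_ip_i$. Define
$$f^0_i(x,c)=w_c-\tfrac12|x-p_i|^2,\qquad E=\{\|f-f^0\|_{C^k([-1,2]^d)}\le\eta_0\}.$$
Here $k=\min\{\lceil\nu\rceil-1,2\}$, and $\eta_0$ is a small constant depending only on the model. By (G2), $\pi_0=\Pr(E)>0$.

Let $\tilde v_s$ be defined like $v_s$, with $f-f^0$ in place of $f$. Then
$$V_s(x)=\mathrm{const}(s)-\tfrac12|x-p(s)|^2+\rho(w+\tilde v_s(x)).\tag{10}$$

For the rest of this subsection, let $\nu>1$ and work on $E$. We have
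$$\nabla V_s(x)=p(s)-x+\zeta(s,x),\qquad\zeta=(\partial_x\tilde v_s)^\top\nabla\rho(w+\tilde v_s).\tag{11}$$
The function $\zeta$ is bounded by $C\eta_0$ and is $C\eta_0$-Lipschitz in $s$. With $\bar\alpha=\min\{\alpha,2\}$, the gradient is $(\bar\alpha-1)$-Hölder in $x$ with constant $L$. We record two consequences.

**A large gradient forces regret.** For $\tau\in[0,1]$, the point $x+\tau\nabla V_s(x)=(1-\tau)x+\tau(p(s)+\zeta)$ lies in $\mathcal X$. Writing $g=|\nabla V_s(x)|$, this point improves $V_s$ by at least $\tau g^2-L(\tau g)^{\bar\alpha}$. Choose $\tau g=(g/2L)^{1/(\bar\alpha-1)}$. This has $\tau\le1$ for large $L$, because $g$ is bounded and $\bar\alpha\le2$. We obtain
$$\max_{\mathcal X}V_s-V_s(x)\ge|\nabla V_s(x)|^{\bar\alpha/(\bar\alpha-1)}/L.\tag{12}$$

**One design serves few weights.** Parametrize $\Lambda$ by $(s_2,\dots,s_K)$, and fix $y$ and $s_{m+2},\dots,s_K$. By (11), the map $(s_2,\dots,s_{m+1})\mapsto\nabla V_s(y)$ shrinks distances by a factor of at most 12. Fubini's theorem gives, for uniform $s$,
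$$\Pr\nolimits_s\big(|\nabla V_s(y)|\le\gamma\big)\le C\gamma^m\quad\text{for all }y\in\mathcal X,\ \gamma>0.\tag{13}$$

### D.2 Proof of Theorem 2 for $\nu\le1$

Let $h_0=T^{-1/(2\nu)-\eta}$. Take dyadic $h\asymp h_0T^{-\eta}$, and put $\Delta=h^a$ with $a$ as in Appendix B. Let $\tau$ be independent and uniform on the ball of radius $h_0$. By stationarity, $f^\tau=f(\cdot+\tau,\cdot)$ has the prior law. Let $A$ be the event that $x_t+\tau\in\mathcal X_{s_t}(\Delta)$ in at least $T/2$ rounds, where these sets are defined using $f$.

First run the algorithm on $f$, so that its actions are independent of $\tau$. Every cube meeting $\mathcal X_s(\Delta)$ is touched by $V_s$. Lemma 4 and Markov's inequality give
$$\Pr(A)\le C\sup_s\mathbb E\operatorname{vol}\mathcal X_s(\Delta)/h_0^d\le Ch^{d-\eta'}/h_0^d\to0$$
for small $\eta'$.

Now run it on $f^\tau$. Given $(f,\tau)$, the KL divergence between the two transcript laws is at most $LTh_0^{2\alpha}$. This tends to zero for $\alpha$ close enough to $\nu$. By Pinsker's inequality and dominated convergence, $\Pr(A)\to0$ in this run too.

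On $E$ and for large $T$, (10) shows that all $\Delta$-optimal points over either $\mathcal X$ or $\mathcal X+\tau$ lie within $1/4$ of $p(s)$. That ball lies in both cubes, so their $\Delta$-optimal sets coincide. On $E\setminus A$, the regret against $f^\tau$ is therefore at least $T\Delta/2\ge T^{1/2-O(\eta)}$. □

### D.3 Proof of Theorem 2 for $\nu>1$

Put $\kappa=2\nu$ if $\nu\le2$, and $\kappa=4\nu-4$ otherwise. In both cases $z^*=2D/\kappa$. Take dyadic $h\asymp T^{-1/(\kappa+D)-\eta}$.

Work on $E$, and write $g_t=|\nabla V_{s_t}(x_t)|$. Call round $t$ *good* if $g_t\le h^{\nu-1}T^{-2\eta}$. We may restrict attention to outcomes with
$$R_T\le Th^{\kappa/2},\tag{14}$$
since the others already have regret at least $T^{\theta(z^*)-O(\eta)}$. We show that, outside an event of vanishing probability, at most $T/2$ rounds are good.

**Step 1: the gradient is rarely smaller than its uncertainty.** Define
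$$U_t=\sup\{|\nabla u(x_t)|:u\in C_c^\infty(\mathbb R^d),\ \|u\|_t\le1\}.$$
This is determined by the history, and it is finite by Sobolev embedding. Condition on the history and choose $u$ attaining at least $U_t/2$. By (G4) and (1), $\nabla V_{s_t}(x_t)$, when it exists, is a vector independent of $\xi$ plus $\xi\nabla u(x_t)$. The density of $\xi$ is at most $C$, so
$$\Pr(E\cap\{g_t\le T^{-\eta}U_t\})\le CT^{-\eta}.$$
By Markov's inequality, outside an event of probability $CT^{-\eta}$, at most $T/4$ rounds have $g_t\le T^{-\eta}U_t$.

**Step 2: test functions.** Set $\omega_\tau=h^2$ if $\nu\le2$, and $\omega_\tau=g_\tau^2+h^{2\alpha-2}$ if $\nu>2$. We claim that each good round has a function $u\in C_c^\infty$ with
$$|\nabla u(x_t)|\ge1,\qquad\|u\|_t^2\le L\Big(h^{2-2\nu}+\sum_{\tau\le T:\,|x_\tau-x_t|\le h}\omega_\tau\Big).\tag{15}$$
This $u$ may depend on $f$, because it serves only to bound the supremum $U_t$ from below.

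Let $\chi$ be a smooth cutoff supported in the unit ball and equal to one near zero. For $\nu\le2$, take $u(x)=\chi((x-x_t)/h)\,(x-x_t)_1$. Scaling gives (15).

For $\nu>2$, we have $m=K-1<d$. Split vectors as $x=(\hat x,\check x)\in\mathbb R^m\times\mathbb R^{d-m}$, and write $\hat s=(s_2,\dots,s_K)$. The formula for $\zeta$ extends to $\hat s\in[-4,4]^m$, with $s_1=1-\sum_{i\ge2}s_i$. There it is $C^{\alpha-1}$ and has $C^1$ norm at most $C\eta_0$. For each $\hat x\in[0,1]^m$, the map
$$(\hat s,\check x)\mapsto\big(6(\hat x-\hat p_1-\hat\zeta),\ \check p_1+\check\zeta\big)$$
is therefore a $\frac12$-contraction of $[-4,4]^m\times[0,1]^{d-m}$.

Let $\Gamma(\hat x)$ be the last coordinate of its fixed point. The implicit function theorem gives $\Gamma\in C^{\alpha-1}$. By (11), the map moves $(\hat s,\check x)$ by at most $6|\nabla V_s(x)|$. Hence
$$|x_d-\Gamma(\hat x)|\le12|\nabla V_s(x)|\quad\text{for all }s\in\Lambda,\ x\in\mathcal X.\tag{16}$$

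Let $\Pi$ be the Taylor polynomial of $\Gamma$ at $\hat x_t$ of degree $\lfloor\alpha-1\rfloor$, and take
$$u(x)=\chi((x-x_t)/h)\,\big(x_d-\Pi(\hat x)\big).$$
Then $\partial_du(x_t)=1$. In a good round, (16) gives $|u(x_t)|\le Ch$. Thus $h^{-1}u(x_t+h\,\cdot)$ is $\chi$ times a polynomial with coefficients bounded by $L$, and $\|u\|\le Lh^{1-\nu}$. Taylor's theorem and (16) give $|u(x_\tau)|\le L(g_\tau+h^{\alpha-1})$. This proves (15).

**Step 3: few cubes are well sampled.** Call an $h$-cube *heavy* if the rounds played in it and its adjacent cubes have $\sum\omega_\tau>h^{2-2\nu}$. By (15), a good round in any other cube has $U_t\ge h^{\nu-1}/L$. For large $T$ it therefore has $g_t\le T^{-\eta}U_t$. By Step 1, there are at most $T/4$ such rounds.

The sum of all $\omega_\tau$ is $Th^2$ if $\nu\le2$. If $\nu>2$, then (12) and (14) bound it by $LTh^{2\alpha-2}$. In either case, the number of heavy cubes is at most
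$$LTh^{\kappa-2(\nu-\alpha)}.$$

A good round in a cube with center $y$ has $|\nabla V_{s_t}(y)|\le Lh^{\bar\alpha-1}$. Given $f$, the weights are independent and uniform. Apply (13), a Chernoff bound, and a union bound over all cubes. With probability tending to one, every cube contains at most
$$L\big(Th^{D-m(\nu-\alpha)}+\log T\big)$$
good rounds.

Since $Th^{\kappa+D}\asymp T^{-\eta(\kappa+D)}$, the product of the last two displays is $o(T)$ once $\alpha$ is close enough to $\nu$. Thus at least $T/2$ rounds are not good, and (12) gives
$$R_T\ge\frac TL\big(h^{\nu-1}T^{-2\eta}\big)^{\bar\alpha/(\bar\alpha-1)}\ge\frac1L\,T^{1-\frac{\kappa}{2(\kappa+D)}-O(\eta)}=\frac1L\,T^{\theta(z^*)-O(\eta)}.$$
This holds on $E$ outside an event of vanishing probability, and $\eta$ is arbitrary. Neither this proof nor that in D.2 uses the law of the contexts, so both allow the algorithm to choose them. □

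### D.4 Proof of Theorem 3(b)

Work on $E$. By (12), every maximizer of $V_s$ has zero gradient. Suppose balls with centers $y_j\in\mathcal X$ and radii $h_j$ cover $\mathcal X(0)$. Every $s$ then satisfies $|\nabla V_s(y_j)|\le Lh_j^{\bar\alpha-1}$ for some $j$. By (13),
$$1\le L\sum_jh_j^{m(\bar\alpha-1)}.$$
Letting $\alpha\uparrow\nu$ shows that $\mathcal X(0)$ has Hausdorff dimension at least $D$. Part (a) gives equality.

For the second claim, put $F_i(x)=\rho(f_i(x,\cdot))$. Let $y$ be a convex combination of $p_1,\dots,p_{m+1}$ with all coefficients above $1/(2m+2)$, and define
$$\Phi_y(x)=\min_{i\le m+1}\big\{F_i(x)+\tfrac12|y-p_i|^2\big\}.$$
Averaging with those coefficients gives $\Phi_y(x)\le\rho(w)-\frac12|x-y|^2+\eta_0$, while $\Phi_y(y)\ge\rho(w)-\eta_0$. Every maximizer $x$ is therefore within $2\sqrt{\eta_0}$ of $y$, and so is interior.

At a maximizer, some convex combination of the active gradients $\nabla F_i(x)=p_i-x+O(\eta_0)$ vanishes. For small $\eta_0$, this forces all $m+1$ indices to be active. Hence
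$$F_i(x)-F_1(x)=\tfrac12|y-p_1|^2-\tfrac12|y-p_i|^2,\qquad2\le i\le m+1.\tag{17}$$

Among the maximizers of $\Phi_y$, choose one that maximizes $\int_\Lambda V_s(x)\,ds$. It is robust efficient. Indeed, a design dominating it in Definition 1 would have at least as large a value of $V_s$ for every $s$, and a strictly larger value for every positive $s$. That design would also maximize $\Phi_y$, with a larger integral.

As $y$ varies, the right sides of (17) fill an open subset of $\mathbb R^m$. The Lipschitz map $(F_i-F_1)_{i=2}^{m+1}$ therefore sends the robust efficient set onto a set with nonempty interior. Lipschitz maps do not increase Hausdorff dimension, so the robust efficient set has dimension at least $m$. □
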